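# Sharp concentration of discrepancy-based ABC via witness functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The available concentration rate for approximate Bayesian computation (ABC) under an integral probability semimetric (IPS) is essentially $\mathfrak R_n+(k/n)^{1/2}$. Here $\mathfrak R_n$ is the Rademacher complexity of the test functions, and $e^{-k}$ is the prior mass near the best-fitting parameters. For the Wasserstein distance in dimension $d\ge3$, this rate is no faster than $n^{-1/d}$. We show that, in well-specified models and under the same assumptions, the sum can be replaced by the product $\mathfrak R_k\,(k/n)^{1/2}$. This rate is attained by a rejection sampler that uses larger synthetic samples and compares them with the data on a few test functions selected by simulation. It is minimax optimal, up to absolute constants, for every bounded IPS. Under the usual polynomial prior mass condition, the Wasserstein rate becomes $n^{-1/2}(\log n)^{1/2-1/d}$. A misspecification of size $\varepsilon^*$ adds at most $\min\{2\varepsilon^*,8\mathfrak R_n\}$ to the excess discrepancy. The main tool is an inequality showing that the worst-case Rademacher complexity of $e^k$ functions, at all larger sample sizes, is determined up to a constant by its value at sample size $k$.

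**Keywords:** ABC, integral probability semimetric, minimax rate, Rademacher complexity, Wasserstein distance

## 1 Introduction

ABC approximates a posterior distribution by keeping those prior draws whose simulated data resemble the observations. Resemblance was traditionally measured through summary statistics (see Frazier et al., 2018, for the asymptotic theory). It is now often measured through a discrepancy between empirical distributions, such as the maximum mean discrepancy (MMD; Park et al., 2016) or the Wasserstein distance (Bernton et al., 2019). Both are integral probability semimetrics.

Legramanti et al. (2025) proved a concentration theorem for every IPS whose test functions are bounded by some $b$ and have Rademacher complexity $\mathfrak R_n\to0$. Let $\varepsilon^*$ be the discrepancy between the model and the truth, and suppose that the parameters within $\varepsilon^*+\bar\varepsilon$ of the truth have prior mass at least of order $\bar\varepsilon^L$. They show that the ABC posterior with tolerance $\varepsilon^*+\bar\varepsilon_n$ puts mass $O(1/n)$ outside the radius

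$$\varepsilon^*+\tfrac43\bar\varepsilon_n+2\mathfrak R_n+\big[(2b^2/n)\log(n/\bar\varepsilon_n^L)\big]^{1/2},\tag{1}$$

provided that $\bar\varepsilon_n\to0$, $n\bar\varepsilon_n^2\to\infty$ and $\bar\varepsilon_n/\mathfrak R_n\to\infty$. The rate is thus limited by the convergence of the empirical measure, even in a well-specified model with one parameter. More recently, Nguyen (2026) obtained minimax rates for ABC in two nonparametric problems, using summaries designed for those problems and, in one of them, enlarged synthetic samples.

Outside ABC, procedures built on pairwise tests avoid $\mathfrak R_n$. They include the minimum distance estimators of Yatracos (1985), Devroye and Lugosi (2001) and Mahalanabis and Štefankovič (2008), and the Bayes-like posteriors of Baraud (2024). These procedures use exact expectations under the model. With $e^k$ candidates, or with only a lower bound $e^{-k}$ on the prior mass, their general error bound is of order $b(k/n)^{1/2}$.

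In this article we identify the optimal rate in well-specified models, which is

$$\psi_n(k)=\mathfrak R_k\,(k/n)^{1/2}.\tag{2}$$

In the setting of (1), $k$ is of order $L\log n$. The rate (2) never exceeds $2\mathfrak R_n$, and it is smaller than the pairwise-test bound by the factor $\mathfrak R_k/b$, which tends to zero.

Section 2 introduces the sampler and the inequality on which its analysis rests. Section 3 gives the concentration theorem, a matching lower bound for every IPS, and a robustness result. The sampler differs from the standard one in two respects: it restricts the test functions, and it simulates more points. We prove that, in general, the rate is out of reach for the standard discrepancy, and also for any method that simulates too few points. Section 4 works out examples, and Section 5 discusses what remains open. Proofs are in the Appendix.

## 2 Witness ABC and Rademacher complexity

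Let $y_{1:n}$ be observations in a metric space $\mathcal Y$, with common law $\mu^*$. We take $n$ even, discarding one observation if needed. Let $\{\mu_\theta:\theta\in\Theta\}$ be a model, measurable in $\theta$, and let $\pi$ be a prior. A *proposal* is a pair $(\theta,z)$ with $\theta\sim\pi$ and $z=z_{1:m}$ i.i.d. from $\mu_\theta$. We write $\hat\mu_z$ for the empirical distribution of $z$, and $\mu f=\int f\,d\mu$. The letters $C,c$ denote positive absolute constants that may change from line to line.

Throughout, $\mathfrak F$ is a countable class of measurable functions and $b=\sup_{f\in\mathfrak F}\|f\|_\infty>0$. Countability only serves to ensure measurability. The usual classes can be replaced by countable subclasses that are dense for pointwise convergence.

**Definition 1 (IPS and Rademacher complexity)** For a finite signed measure $\sigma$, let $\|\sigma\|=\sup_{f\in\mathfrak F}|\sigma f|$. The IPS generated by $\mathfrak F$ is $\mathcal D(\mu,\nu)=\|\mu-\nu\|$ (Müller, 1997). Its Rademacher complexity is

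$$\mathfrak R_n=\mathfrak R_n(\mathfrak F)=\sup_\mu\,\mathbb E\sup_{f\in\mathfrak F}\Big|\frac1n\sum_{i=1}^n\epsilon_if(x_i)\Big|,$$

where the $x_i$ are i.i.d. from $\mu$ and the $\epsilon_i$ are independent uniform signs.

We set $\mathcal D_\theta=\mathcal D(\mu_\theta,\mu^*)$ and $\varepsilon^*=\inf_\theta\mathcal D_\theta$. Standard IPS-ABC accepts a proposal when $\mathcal D(\hat\mu_z,\hat\mu_y)\le\varepsilon$. The supremum defining this discrepancy also fits the sampling noise in $y_{1:n}$, which produces the term $\mathfrak R_n$. We instead select the test functions independently of the data on which they are evaluated.

**Definition 2 (Witness)** Fix an enumeration of $\mathfrak F$. The witness of a pair $(\mu,\nu)$ is the first $f\in\mathfrak F$ such that $|(\mu-\nu)f|\ge\mathcal D(\mu,\nu)-b/\sqrt m$.

Any other measurable choice with this property would do. For the Wasserstein distance, a witness is a nearly optimal Kantorovich potential.

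> **Algorithm 1: Rejection witness ABC**
>
> Input: integers $k$ and $m$, and a tolerance $\varepsilon$.
>
> 1. Let $\nu_0$ and $\tilde\mu$ be the empirical distributions of the first and second halves of $y_{1:n}$.
> 2. Draw $T=\lceil e^{2k}\rceil$ independent pilot proposals. Let $\nu_1,\dots,\nu_T$ be the empirical distributions of their synthetic samples.
> 3. Repeatedly draw a fresh proposal $(\theta,z)$, let $f_{z,s}$ be the witness of $(\hat\mu_z,\nu_s)$, and retain $\theta$ if
> $$\Delta(z):=\max_{0\le s\le T}\big|(\hat\mu_z-\tilde\mu)f_{z,s}\big|\le\varepsilon .$$

The statistic $\Delta$ is a simulation-based version of the modified minimum distance criterion of Mahalanabis and Štefankovič (2008), with $\nu_0$ added to the competitors. Learned test functions also appear in classifier-based ABC (Gutmann et al., 2018).

Conditionally on the data and the pilots, let $p(\varepsilon)$ be the acceptance probability and $\Pi^{(\varepsilon)}$ the law of a retained $\theta$. The default tolerance is the quantile

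$$\hat\varepsilon=\min\{\varepsilon:p(\varepsilon)\ge e^{-k}/2\},\tag{3}$$

which does not require knowledge of $\varepsilon^*$.

The first lemma collects elementary facts.

**Lemma 1** Suppose $b<\infty$.

(a) Let $x_{1:n}$ be i.i.d. from $\mu$, let $\nu$ be fixed, and let $t\ge0$. Each of the events $\{\mathcal D(\hat\mu_x,\mu)>2\mathfrak R_n+t\}$ and $\{\mathcal D(\hat\mu_x,\nu)<\mathcal D(\mu,\nu)-t\}$ has probability at most $e^{-nt^2/2b^2}$.

(b) We have $\mathfrak R_1=b$. For $j\le k$, we have $\mathfrak R_k\le\mathfrak R_j$, $j\mathfrak R_j\le k\mathfrak R_k$ and $\sqrt j\,\mathfrak R_j\le2\sqrt k\,\mathfrak R_k$.

By part (b), changing $k$ by a constant factor changes $\psi_n(k)$ by at most a constant factor, and

$$\frac{b}{2\sqrt n}\le\psi_n(k)\le\min\Big\{2\mathfrak R_n,\ b\sqrt{k/n}\Big\},\qquad 1\le k\le n.\tag{4}$$

The second lemma is our main tool.

**Lemma 2 (Few sample points suffice)** Let $k\ge1$ be an integer and let $\mathfrak G$ consist of at most $e^k$ bounded measurable functions. Then, for every $n\ge1$,

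$$\sqrt n\,\mathfrak R_n(\mathfrak G)\le C\sqrt k\,\mathfrak R_k(\mathfrak G).$$

The usual maximal inequality for finite classes has the uniform bound on the functions in place of $\mathfrak R_k(\mathfrak G)$. By Lemma 1(b), Lemma 2 can be reversed up to a constant whenever $n\ge k$.

Versions with logarithmic losses, or under regularity conditions on the class, can be derived from the entropy bounds of Mendelson and Vershynin (2003) and Rudelson and Vershynin (2006). The first two steps of our proof adapt their ideas and those of Alon et al. (1997). The result is also in the spirit of the few-vectors theorem of Tomczak-Jaegermann (1979), although the number of points is here logarithmic in the number of functions. We are not aware of an earlier statement of the inequality in this form.

## 3 Concentration, optimality and robustness of the ABC posterior

We use the conditions of Legramanti et al. (2025).

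- (C1) The observations are i.i.d. from $\mu^*$.
- (C2) For some $L,c_\pi>0$ and all small $\bar\varepsilon>0$, we have $\pi(\mathcal D_\theta\le\varepsilon^*+\bar\varepsilon)\ge c_\pi\bar\varepsilon^L$.
- (C3) $b<\infty$.
- (C4) $\mathfrak R_n\to0$.

### 3.1 Concentration

The main theorem is non-asymptotic and allows any prior. Conditions (C2) and (C4) are used only afterwards, to choose $k$ and $m$.

**Theorem 1 (Concentration)** Assume (C1) and (C3). Let $2\le k\le n$ and $r\ge0$ satisfy $\pi(\mathcal D_\theta\le r)\ge e^{-k}$. For $m\ge1$ and $\delta\in(0,1)$, set

$$\omega=\psi_n(k)+b\sqrt{\frac{\log(2/\delta)}n}+\mathfrak R_m+b\sqrt{\frac km}.$$

With probability at least $1-\delta-e^{-k}$ over the data and the pilots, we have $\hat\varepsilon\le r+C\omega$ and, simultaneously for all $\varepsilon\ge\hat\varepsilon$,

$$\Pi^{(\varepsilon)}\Big(\mathcal D_\theta>\varepsilon+\min\{2r,\,8\mathfrak R_n\}+C\omega\Big)\le4e^{-k}.$$

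For fixed $\delta$, the second term of $\omega$ is at most a multiple of the first, by (4). The last two terms are simulation errors, which the user controls through $m$. The theorem also covers the deterministic tolerance $r+C\omega$, so the tolerance may exceed $\varepsilon^*$ by much less than $\mathfrak R_n$.

**Corollary 1 (Polynomial prior mass)** Assume (C1)–(C4). Let $k=\lceil a\log n\rceil$ with $a>L/2$ and $a\ge1$. Choose $m\ge kn$ such that $\mathfrak R_m\le b/\sqrt n$. Then, for every sequence $M_n\to\infty$, with probability tending to one,

$$\Pi^{(\hat\varepsilon)}\Big(\mathcal D_\theta>\varepsilon^*+\min\{2\varepsilon^*,8\mathfrak R_n\}+C\,\mathfrak R_k\sqrt{\frac kn}+\frac{M_n}{\sqrt n}\Big)\le\frac4n.$$

To obtain the corollary, take $r=\varepsilon^*+n^{-1/2}$ in Theorem 1 and let $\delta\to0$ slowly. This choice of $r$ is admissible for large $n$, because $c_\pi n^{-L/2}\ge n^{-a}$ eventually.

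In a well-specified model, the radius is therefore $O_{\mathbb P}(\psi_n(k))$. Since $\mathfrak R_k\to0$, this is of strictly smaller order than (1) for every IPS to which (1) applies. In a misspecified model the excess over $\varepsilon^*$ is $O_{\mathbb P}(\mathfrak R_n)$ by (4), whereas the excess in (1) must be of larger order than $\mathfrak R_n$. If one keeps $m=n$, Theorem 1 still gives the excess $O_{\mathbb P}(\mathfrak R_n+(\log n/n)^{1/2})$.

### 3.2 Optimality

Subtracting a constant from a test function changes neither $\mathcal D$ nor $\Delta$. For the lower bounds we may therefore normalize $\mathfrak F$ so that all its members vanish at some point $x_0$. Theorem 1 applies to the normalized class as well.

**Theorem 2 (Lower bound for every IPS)** Let $\mathfrak F$ be normalized and satisfy (C3), and let $1\le k\le n$. There is a model $\{\mu_w:w\in\{-1,1\}^k\}$ with the following property. For every possibly randomized estimator $\hat\nu$ of a distribution, based on $n$ i.i.d. observations, there is a $w$ such that

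$$\mathbb P_{\mu_w}\Big(\mathcal D(\hat\nu,\mu_w)\ge\psi_n(k)/32\Big)\ge1/64.$$

For fixed $L>0$, $k=\lceil(L/3)\log n\rceil$ and $n$ large, the uniform prior on this model satisfies $\pi(\mathcal D_\theta\le\bar\varepsilon)\ge(\bar\varepsilon/b)^L$ for all $\bar\varepsilon\le b$, whichever $\mu_w$ is true.

A draw from any posterior is such an estimator, and the uniform prior meets the hypothesis of Theorem 1 with $r=0$. Hence $\psi_n(k)$ is the best rate that holds uniformly over well-specified models with prior mass $e^{-k}$, even when the likelihood is available. The last assertion of the theorem gives the same conclusion under (C2), with constants independent of $n$.

We next describe what can be achieved with the standard discrepancy.

**Proposition 1 (Standard IPS-ABC)** Consider rejection ABC based on $\mathcal D(\hat\mu_z,\hat\mu_y)$.

(a) Under the hypotheses of Theorem 1, the posterior with tolerance (3) gives mass at most $2e^{-k}$ to
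$$\big\{\mathcal D_\theta>r+2\mathcal D(\hat\mu_y,\mu^*)+2\mathfrak R_m+4b\sqrt{k/m}\big\}.$$

(b) There is a class with $b=1$ and $\mathfrak R_n\asymp n^{-1/3}$, and a sequence of well-specified two-point models with uniform prior, with the following property. For any fixed $a>0$ and any $m=m_n\ge n$, with probability tending to one, every tolerance with acceptance probability at least $n^{-a}$ gives posterior mass at least $1/2$ to $\{\mathcal D_\theta\ge cn^{-1/3}\}$.

By part (a), when $\mathfrak R_n\asymp n^{-1/2}$ it suffices to take $m\ge kn$ to remove the logarithm from (1). By part (b), for richer classes enlarging $m$ does not suffice at any polynomial acceptance rate. In the same example, Corollary 1 gives the rate $n^{-1/2}(\log n)^{1/6}$.

The additional simulations cannot be avoided either. Trade-offs of the following kind are studied for total variation testing by Gerber and Polyanskiy (2024).

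**Proposition 2 (Simulation cost)** Let $\mathfrak F$ be normalized and satisfy (C3). Consider a procedure that selects a member of a two-point model using $n$ observations, and that accesses the model only through $N\ge1$ draws from each member. There is a well-specified model on which its output has $\mathcal D_\theta\ge c\,\mathfrak R_{nN}$ with probability at least $1/64$.

### 3.3 Robustness

Under Huber contamination, the target is the uncontaminated distribution.

**Theorem 3 (Robustness)** Assume (C1) and (C3), with $\mu^*=(1-\alpha)\mu_{\theta^*}+\alpha\mu_C$ for an arbitrary distribution $\mu_C$. Let $2\le k\le n$ and suppose that $\pi(\mathcal D(\mu_\theta,\mu_{\theta^*})\le\bar r)\ge e^{-k}$. With $\omega$ as in Theorem 1, and with probability at least $1-\delta-e^{-k}$,

$$\Pi^{(\hat\varepsilon)}\Big(\mathcal D(\mu_\theta,\mu_{\theta^*})>4b\alpha+3\bar r+C\omega\Big)\le4e^{-k}.$$

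The term $4b\alpha$ is the one in the robustness theorem of the preprint version of Legramanti et al. (2025), while the stochastic error is now $\omega$. Note that the prior mass condition is here centered at $\mu_{\theta^*}$. The sampler does not use $\alpha$.

## 4 Examples

For MMD with a bounded kernel and for the Kolmogorov–Smirnov distance, $\mathfrak R_n\asymp n^{-1/2}$. This follows from Bartlett and Mendelson (2002) in the first case and from Lévy's maximal inequality in the second. For the Wasserstein distance on $[0,1]^d$ with $d\ge3$, $\mathfrak R_n\asymp n^{-1/d}$ (Dudley, 1969). Table 1 lists the resulting rates.

| Discrepancy | Bound (1) | Pairwise-test bound | Corollary 1 and Theorem 2 |
|---|---|---|---|
| Bounded MMD, Kolmogorov–Smirnov | $(\log n/n)^{1/2}$ | $(\log n/n)^{1/2}$ | $n^{-1/2}$ |
| Wasserstein, $d\ge3$ | slower than $n^{-1/d}$ | $(\log n/n)^{1/2}$ | $n^{-1/2}(\log n)^{1/2-1/d}$ |

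*Table 1: Concentration rates in well-specified models under (C1)–(C4).*

In the Wasserstein case, synthetic samples of size $m\asymp n^{d/2}$ suffice. By Proposition 2, any likelihood-free method that attains this rate uniformly needs at least $n^{d/2-1}$ simulated points, up to logarithms.

For larger models, the gain over the pairwise-test bound is polynomial too. Suppose that $\mathfrak R_k\asymp k^{-\beta}$ with $0<\beta<1/2$, and that $-\log\pi(\mathcal D_\theta\le r)=O(r^{-\gamma})$ as $r\to0$, with $0<\gamma<1/\beta$. Balancing $r\asymp k^{-1/\gamma}$ against $\psi_n(k)$ in Theorem 1, with $m$ large, gives the rate

$$n^{-1/(2+\gamma(1-2\beta))}.$$

Balancing against $b(k/n)^{1/2}$ gives only $n^{-1/(2+\gamma)}$.

For instance, a Hölder ball of densities of smoothness $s$ on $[0,1]^d$ has Wasserstein metric entropy $O(r^{-d/(s+1)})$. A prior spread over nets of this ball thus has $\gamma=d/(s+1)$. With $\beta=1/d$ we obtain $n^{-(s+1)/(2s+d)}$, the known minimax rate for that class (see Niles-Weed and Berthet, 2022). In such nonparametric cases the number of simulations is exponential in $k$.

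## 5 Discussion

Rademacher complexity governs the best attainable concentration rate in well-specified models, but at the sample size $k$ set by the prior mass. Lemma 2 also applies outside ABC. It replaces the term $b(\log N/n)^{1/2}$ in the risk of minimum distance selection among $N\ge2$ known distributions by $C\psi_n(\lceil\log N\rceil)$, and Theorem 2 shows that this is optimal when $\log N\le n$.

Three questions remain. First, we prove optimality only for well-specified models, and we do not claim that the term $\min\{2\varepsilon^*,8\mathfrak R_n\}$ is optimal for each class. The resulting factor 3 on $\varepsilon^*$ cannot be lowered without a complexity term (Bousquet et al., 2019; Aiyer et al., 2026). Second, Theorem 2 is a worst-case statement under a one-sided prior mass condition, and its model depends on $n$. When prior mass is also controlled from above, localization can remove logarithms, as in Baraud (2024), and we have not combined it with Lemma 2. Third, we have not optimized the constants or the computing cost, and we report no numerical experiments.

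## A Proofs

We use the following classical facts (Ledoux and Talagrand, 1991; Wainwright, 2019).

- *Symmetrization.* For i.i.d. $x_i\sim\mu$, $\mathbb E\sup_f(\mu-\hat\mu_x)f\le2\,\mathbb E\sup_fn^{-1}\sum_i\epsilon_if(x_i)$, and likewise with absolute values.
- *Contraction.* If the $\chi_i$ are $\lambda$-Lipschitz, then $\mathbb E\sup_t\sum_i\epsilon_i\chi_i(t_i)\le\lambda\,\mathbb E\sup_t\sum_i\epsilon_it_i$.
- *Sudakov–Fernique.* If finite centered Gaussian processes satisfy $\mathbb E(X_f-X_g)^2\le\mathbb E(Y_f-Y_g)^2$ for all $f,g$, then $\mathbb E\max X\le\mathbb E\max Y$.
- *Bounded differences.* Suppose that changing the $i$th of several independent variables changes $X$ by at most $c_i$, and let $V=\sum_ic_i^2/4$. Then $\operatorname{Var}X\le V$, and each tail of $X-\mathbb EX$ at $t$ is at most $e^{-t^2/2V}$.

We also use the Khinchin–Kahane inequality $\mathbb E\|\sum_i\epsilon_iv_i\|^2\le2(\mathbb E\|\sum_i\epsilon_iv_i\|)^2$ (Latała and Oleszkiewicz, 1994).

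**Proof of Lemma 1.** Symmetrization gives $\mathbb E\mathcal D(\hat\mu_x,\mu)\le2\mathfrak R_n$, and Jensen's inequality gives $\mathbb E\mathcal D(\hat\mu_x,\nu)\ge\mathcal D(\mu,\nu)$. Part (a) follows by bounded differences.

In (b), the identity $\mathfrak R_1=b$ follows by taking Dirac masses. Averaging over subsamples of size $j$ gives $\mathfrak R_k\le\mathfrak R_j$. Integrating out the last $k-j$ signs gives $j\mathfrak R_j\le k\mathfrak R_k$. The remaining inequality follows from the stronger claim that, for $j\le k$ and arbitrary points $x_1,\dots,x_j$,

$$\mathbb E\Big\|\sum_{l\le j}\epsilon_l\delta_{x_l}\Big\|\le2\sqrt{jk}\,\mathfrak R_k.\tag{5}$$

To prove it, let $I_1,\dots,I_k$ be i.i.d. uniform on $\{1,\dots,j\}$, and put $Z_l=\sum_i\epsilon_i\mathbb 1\{I_i=l\}$. The law of $(Z_l)$ is invariant under sign changes of its coordinates. By Jensen's inequality,

$$k\mathfrak R_k\ge\mathbb E\Big\|\sum_lZ_l\delta_{x_l}\Big\|\ge\mathbb E|Z_1|\cdot\mathbb E\Big\|\sum_l\epsilon_l\delta_{x_l}\Big\|.$$

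With $\lambda=k/j\ge1$, we have $\mathbb EZ_1^2=\lambda$ and $\mathbb EZ_1^4\le\lambda+3\lambda^2\le4\lambda^2$. Hölder's inequality gives $\mathbb E|Z_1|\ge(\mathbb EZ_1^2)^{3/2}(\mathbb EZ_1^4)^{-1/2}\ge\sqrt\lambda/2$, which proves (5). ∎

**Proof of Lemma 2.** Replacing $\mathfrak G$ by $\mathfrak G\cup(-\mathfrak G)$, we may assume that it is symmetric and that $\log|\mathfrak G|\le k+1$. For a finitely supported probability $\mu=\sum_ip_i\delta_{x_i}$, define

$$\ell(\mu)=\mathbb E\max_{f\in\mathfrak G}\sum_i\sqrt{p_i}\,\gamma_if(x_i),\qquad A=\sup_\mu\ell(\mu)<\infty,$$

where the $\gamma_i$ are independent standard normal variables. The increments of this Gaussian process have standard deviation $\|f-g\|_{L^2(\mu)}$. Since $\mathbb E|\gamma_1|\ge1/2$, Jensen's inequality gives, for all $j$ and all $x_1,\dots,x_j$,

$$\mathbb E\max_{f\in\mathfrak G}\sum_{i\le j}\epsilon_if(x_i)\le2A\sqrt j.\tag{6}$$

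It therefore suffices to prove that $A\le C\sqrt k\,\mathfrak R_k(\mathfrak G)$. Assume $A>0$ and fix a finitely supported $\mu$. We will show that replacing $\mu$ by a sample of $Ck$ points lowers $\ell$ by at most $A/2$ on average.

*Step 1: packing in measure.* Let $a>0$ and $p\in(0,1]$. Suppose that $\mathfrak H\subseteq\mathfrak G$ satisfies $\mu(|f-g|>2a)\ge p$ for all distinct $f,g\in\mathfrak H$. We claim that

$$h:=\log|\mathfrak H|\le C(A/a)^2\log^2(2/p).\tag{7}$$

Assume $|\mathfrak H|\ge2$. Let $\chi:\mathbb R\to[-1,1]$ be the random function that takes independent uniform signs on the grid $a\mathbb Z$ and is linear in between. It is $(2/a)$-Lipschitz. Two numbers $t,t'$ with $|t-t'|>2a$ lie in grid intervals with no common endpoint. Hence $\{\chi(t),\chi(t')\}=\{-1,1\}$ with probability at least $1/8$.

Draw $J=\lceil128h/p\rceil$ independent pairs $(x_i,\chi_i)$, where $x_i\sim\mu$ and $\chi_i$ is an independent copy of $\chi$. Put $\tilde f_i=\chi_i(f(x_i))$, and say that $f$ and $g$ *conflict* at $i$ if $\{\tilde f_i,\tilde g_i\}=\{-1,1\}$. By the Chernoff bound, a given pair in $\mathfrak H$ has fewer than $Jp/16$ conflicts with probability at most $e^{-Jp/64}\le e^{-2h}$. There are fewer than $e^{2h}$ pairs, so we can fix a realization in which every pair has at least $Jp/16$ conflicts.

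A nonempty family $\mathfrak K\subseteq\mathfrak H$ *shatters* $I\subseteq\{1,\dots,J\}$ if every element of $\{-1,1\}^I$ equals $(\tilde f_i)_{i\in I}$ for some $f\in\mathfrak K$. Let $\mathrm{sh}(\mathfrak K)$ be the number of shattered sets, including the empty set.

Suppose $|\mathfrak K|\ge2$. By averaging, there is a coordinate $i$ for which the families $\mathfrak K_\pm=\{f\in\mathfrak K:\tilde f_i=\pm1\}$ satisfy

$$|\mathfrak K_+||\mathfrak K_-|\ge\frac p{16}\binom{|\mathfrak K|}2\ge\frac{p|\mathfrak K|^2}{64}.$$

Both families thus have at least $p|\mathfrak K|/64$ elements. A set shattered by either of them omits $i$ and is shattered by $\mathfrak K$. If it is shattered by both, its union with $\{i\}$ is also shattered by $\mathfrak K$. Therefore $\mathrm{sh}(\mathfrak K)\ge\mathrm{sh}(\mathfrak K_+)+\mathrm{sh}(\mathfrak K_-)$. Induction on $|\mathfrak K|$ gives

$$\mathrm{sh}(\mathfrak K)\ge|\mathfrak K|^{1/\lambda},\qquad\lambda=\log_2(64/p).$$

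Let $v\ge1$ be the largest size of a set shattered by $\mathfrak H$. Then $\mathrm{sh}(\mathfrak H)\le(eJ/v)^v$. Since $J\le130h/p$, the ratio $u=h/v$ satisfies $u\le\lambda\log(130eu/p)$. Using $\lambda\log u\le\lambda\sqrt u\le(u+\lambda^2)/2$, we obtain $u\le C\log^2(2/p)$.

Finally, if $I$ is a shattered set of size $v$, contraction and (6) give

$$v=\mathbb E\max_{f\in\mathfrak H}\sum_{i\in I}\epsilon_i\tilde f_i\le\frac{4A\sqrt v}{a}.$$

Thus $v\le16(A/a)^2$, and (7) follows.

*Step 2: partitions in $L^4$.* Fix $a>0$. For each $j\ge0$, take a maximal family as in Step 1 with parameters $a_j=2^ja$ and $p_j=2^{-5j}$. By maximality, every $f\in\mathfrak G$ can be assigned to a member $g$ of this family with $\mu(|f-g|>2a_j)<p_j$. This defines a partition in which any two functions of one cell satisfy $\mu(|f-g|>4a_j)\le2p_j$.

By (7), the logarithm of the number of cells in the common refinement of these partitions is at most

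$$C(A/a)^2\sum_{j\ge0}4^{-j}(j+1)^2\le C(A/a)^2.$$

Within a cell of the refinement,

$$\|f-g\|_{L^4(\mu)}^4\le(4a)^4+\sum_{j\ge0}2p_j(4a_{j+1})^4\le Ca^4.$$

Consequently, for every $s\ge1$ there is a partition $\mathcal A_s$ of $\mathfrak G$ with

$$\log|\mathcal A_s|\le2^s,\qquad\text{and all cells of }L^4(\mu)\text{-diameter at most }e_s:=CA2^{-s/2}.\tag{8}$$

The case $j=1$ of (6) gives $\|f\|_\infty\le2A$. So (8) also holds for $s=0$, with $\mathcal A_0=\{\mathfrak G\}$. Let $S$ be the least integer with $2^S\ge k+1$, so that $2^S\le4k$. We may take $\mathcal A_S$ to be the partition into singletons.

*Step 3: subsampling.* Let $\mu_N$ be the empirical distribution of $N$ independent draws from $\mu$. For $0\le s<S$, define $\tau_s>0$ by $\tau_s^3=e_s^4\sqrt N/A$, and put

$$Z_s=\max_{f,g\in\mathfrak G}(\mu-\mu_N)\min\{(f-g)^2,\tau_s^2\}\ge0,\qquad\rho_s=\big(Z_s+e_s^4/\tau_s^2\big)^{1/2}.$$

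The map $t\mapsto\min\{t^2,\tau_s^2\}$ is $2\tau_s$-Lipschitz. Symmetrization, contraction and (6) give $\mathbb EZ_s\le16\tau_sA/\sqrt N$. Hence

$$\mathbb E\rho_s\le\sqrt{17}\,e_s^{2/3}(A/\sqrt N)^{1/3}\le CA\,2^{-s/3}N^{-1/6}.\tag{9}$$

Since $t^2\le\min\{t^2,\tau_s^2\}+t^4/\tau_s^2$, any $f,g$ in one cell of $\mathcal A_s$ satisfy

$$\|f-g\|_{L^2(\mu)}^2\le\|f-g\|_{L^2(\mu_N)}^2+\rho_s^2.\tag{10}$$

Condition on the sample. Let $X$ be the Gaussian process defining $\ell(\mu_N)$. Independently of $X$, attach a standard normal variable $\gamma_{s,B}$ to each cell $B\in\mathcal A_s$, all these variables being independent. Write $B_s(f)$ for the cell of $\mathcal A_s$ containing $f$, and set

$$Y_f=X_f+\sum_{s<S}\rho_s\,\gamma_{s+1,B_{s+1}(f)}.$$

For distinct $f,g$, let $s<S$ be the largest index at which they share a cell. They lie in different cells of $\mathcal A_{s+1}$, so (10) gives

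$$\mathbb E(Y_f-Y_g)^2\ge\|f-g\|_{L^2(\mu_N)}^2+2\rho_s^2\ge\|f-g\|_{L^2(\mu)}^2.$$

By Sudakov–Fernique and the Gaussian maximal inequality,

$$\ell(\mu)\le\ell(\mu_N)+\sum_{s<S}\rho_s\sqrt{2\log|\mathcal A_{s+1}|}.$$

Taking expectations and using (8) and (9), we find

$$\ell(\mu)\le\mathbb E\ell(\mu_N)+CAN^{-1/6}\sum_{s<S}2^{s/6}\le\mathbb E\ell(\mu_N)+CA(k/N)^{1/6}.$$

Choose $N=Kk$, where the absolute integer $K$ makes the last term at most $A/2$. Taking the supremum over $\mu$ yields

$$A\le2\sup_{x_1,\dots,x_N}N^{-1/2}\,\mathbb E\max_{f\in\mathfrak G}\sum_{i\le N}\gamma_if(x_i).\tag{11}$$

*Step 4: from Gaussian variables to signs.* Split the sum in (11) into $K$ blocks of $k$ terms, and write $\gamma_i=\epsilon_i\int_0^\infty\mathbb 1\{|\gamma_i|>t\}\,dt$. Apply (5) to $\mathfrak G$ conditionally on the $|\gamma_i|$, and then Jensen's inequality. The expected maximum of each block is at most

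$$2\sqrt k\,\mathfrak R_k(\mathfrak G)\int_0^\infty\sqrt{k\,\mathbb P(|\gamma_1|>t)}\,dt\le Ck\,\mathfrak R_k(\mathfrak G).$$

Thus (11) gives $A\le C\sqrt{Kk}\,\mathfrak R_k(\mathfrak G)$, as required. ∎

**Proof of Theorem 1.** Put

$$\tau=2b\sqrt{k/m},\qquad\xi=2\mathfrak R_m+\tau,\qquad t=2b\sqrt{\log(2/\delta)/n},$$

and let $G(z)=\max_{0\le s\le T}|(\tilde\mu-\mu^*)f_{z,s}|$.

*Deterministic bounds.* The triangle inequality gives

$$\Delta(z)\le\mathcal D(\hat\mu_z,\mu^*)+G(z).\tag{12}$$

By Definition 2, for every $s$,

$$\mathcal D(\hat\mu_z,\nu_s)\le|(\hat\mu_z-\nu_s)f_{z,s}|+\tau\le\Delta(z)+G(z)+\mathcal D(\nu_s,\mu^*)+\tau.\tag{13}$$

*Control of $G$.* Condition on $\nu_0,\dots,\nu_T$. Let $z^1,\dots,z^T$ be the synthetic samples of $T$ further independent proposals. Define $\bar G=\mathbb E\max_{j\le T}G(z^j)$, where the expectation is over these proposals only.

The class $\{f_{z^j,s}\}$ has at most $T(T+1)\le e^{5k}$ elements, and it is independent of the second half of the data. By Fubini's theorem, symmetrization and Lemmas 1(b) and 2,

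$$\mathbb E\bar G\le C\sqrt{10k/n}\;\mathfrak R_{5k}\le C\psi_n(k).$$

Changing one observation in the second half changes $\bar G$ by at most $4b/n$. Hence, with probability at least $1-\delta/2$,

$$\eta:=2\bar G\le C\psi_n(k)+2t.\tag{14}$$

Moreover, for all values of the data and the pilots,

$$\mathbb P_{\theta,z}(G(z)>\eta)\le1/T\le e^{-2k}.\tag{15}$$

This is immediate if $\bar G=0$. If $\bar G>0$ and (15) failed, then $\max_jG(z^j)$ would exceed $2\bar G$ with probability at least $1-e^{-1}>1/2$, contradicting Markov's inequality.

*The pilots.* Call a proposal *good* if $\mathcal D_\theta\le r$ and $\mathcal D(\hat\mu_z,\mu_\theta)\le\xi$. By Lemma 1(a), a proposal is good with probability at least $e^{-k}(1-e^{-2k})$. So the probability that no pilot is good is at most $\exp(-3e^k/4)\le e^{-k}$.

Lemma 1 also gives $\mathcal D(\nu_0,\mu^*)\le2\mathfrak R_{n/2}+t\le4\mathfrak R_n+t$ with probability at least $1-\delta/2$. Therefore, with probability at least $1-\delta-e^{-k}$, both (14) and

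$$u:=\min_{0\le s\le T}\mathcal D(\nu_s,\mu^*)\le\min\{r+\xi,\ 4\mathfrak R_n+t\}\tag{16}$$

hold. We fix data and pilots in this event.

*The acceptance probability.* By (12), a good proposal with $G(z)\le\eta$ has $\Delta(z)\le r+\xi+\eta$. By (15), and since $k\ge2$,

$$p(r+\xi+\eta)\ge e^{-k}(1-e^{-2k})-e^{-2k}\ge e^{-k}/2.$$

Hence $\hat\varepsilon\le r+\xi+\eta\le r+C\omega$.

*The posterior mass.* By Lemma 1(a) and (15), outside a set of proposals of probability at most $2e^{-2k}$ we have both $\mathcal D_\theta\le\mathcal D(\hat\mu_z,\mu^*)+\tau$ and $G(z)\le\eta$. For such proposals, the triangle inequality and (13), applied to the index attaining $u$, give

$$\mathcal D_\theta\le\Delta(z)+2u+\eta+2\tau\le\Delta(z)+\min\{2r,8\mathfrak R_n\}+C\omega,$$

where the last step uses (14) and (16). If $\varepsilon\ge\hat\varepsilon$, the exceptional set has conditional probability at most $2e^{-2k}/p(\varepsilon)\le4e^{-k}$ given acceptance. ∎

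**Proof of Theorem 2.** Choose $x_1,\dots,x_k$ such that $v_i=\delta_{x_i}-\delta_{x_0}$ satisfy

$$S:=\mathbb E\Big\|\sum_i\epsilon_iv_i\Big\|\ge k\mathfrak R_k/2.$$

This is possible because $\mathfrak F$ is normalized. With $t=\frac12\sqrt{k/n}$, set

$$\mu_w=\frac1{2k}\sum_{i=1}^k\big[(1+tw_i)\delta_{x_i}+(1-tw_i)\delta_{x_0}\big].\tag{17}$$

A draw from $\mu_w$ is obtained by choosing a uniform index $i$ and tossing a coin with success probability $(1+tw_i)/2$. Let $w$ be uniform, and let $N_i$ be the number of observations with index $i$.

Given the indices, the two possible laws $Q_\pm$ of the coins at index $i$ have Hellinger affinity $(1-t^2)^{N_i/2}$. Their total variation distance $\beta_i$ is therefore at most $t\sqrt{N_i}$. Write $Q_\pm=(1-\beta_i)Q_0+\beta_iQ'_\pm$, generate the coins from this mixture, and let $E$ be the set of indices at which the common component $Q_0$ is used.

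The set $E$ is independent of $w$. The probability $\mathbb P(i\in E)$ does not depend on $i$ and is at least $1-t\sqrt{n/k}=1/2$. For $X=\|\sum_{i\in E}w_iv_i\|$, Jensen's inequality and the Khinchin–Kahane inequality give

$$\mathbb EX\ge S/2,\qquad\mathbb EX^2\le\mathbb E\Big\|\sum_iw_iv_i\Big\|^2\le2S^2.$$

By the Paley–Zygmund inequality, $\mathbb P(X\ge S/4)\ge1/32$.

Let $w'$ be obtained from $w$ by reversing the signs in $E$. Then $(w',E,\hat\nu)$ has the same law as $(w,E,\hat\nu)$, the value of $X$ is unchanged, and $\mathcal D(\mu_w,\mu_{w'})=tX/k$. At least one of $\mu_w,\mu_{w'}$ is at distance $tX/(2k)$ or more from $\hat\nu$. It follows that

$$\mathbb P\big(\mathcal D(\hat\nu,\mu_w)\ge tS/(8k)\big)\ge1/64.$$

Since $tS/(8k)\ge\psi_n(k)/32$, the first claim holds for some fixed $w$.

For the last claim, the model has diameter at most $b\sqrt{k/n}$, so balls of at least this radius have prior mass one. Smaller balls around the truth have mass at least $2^{-k}\ge n^{-L/3}/e$. For large $n$, this exceeds $(k/n)^{L/2}\ge(\bar\varepsilon/b)^L$. ∎

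**Proof of Proposition 1.** (a) We use the notation of the proof of Theorem 1, and put $D_y=\mathcal D(\hat\mu_y,\mu^*)$. Good proposals have $\mathcal D(\hat\mu_z,\hat\mu_y)\le r+\xi+D_y$, so $\hat\varepsilon\le r+\xi+D_y$. By Lemma 1(a), $\mathcal D_\theta\le\mathcal D(\hat\mu_z,\hat\mu_y)+D_y+\tau$ outside a set of proposals of probability at most $e^{-2k}$. Dividing by $p(\hat\varepsilon)\ge e^{-k}/2$ gives the claim.

(b) Let $\mathcal Y$ be the unit ball of $\ell^{3/2}$, and let $\mathfrak F$ be a countable dense subset of the dual unit ball. Then $\mathcal D$ is the $\ell^{3/2}$ distance between means. For $x_i\in\mathcal Y$,

$$\mathbb E\Big\|\sum_{i\le n}\epsilon_ix_i\Big\|_{3/2}^{3/2}\le\sum_l\Big(\sum_ix_{il}^2\Big)^{3/4}\le\sum_{i,l}|x_{il}|^{3/2}\le n.$$

So $\mathfrak R_n\le n^{-1/3}$, and (5) applied to the basis vectors gives $\mathfrak R_n\ge n^{-1/3}/2$.

Let $P$ be Poisson with mean one, and let $g(u)=\mathbb E|P-u|^{3/2}$. Since $\mathbb E(P-1)_+^{1/2}<\mathbb E(P-1)_+=\mathbb P(P=0)$, we have

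$$g'(1)=\tfrac32\big[\mathbb P(P=0)-\mathbb E(P-1)_+^{1/2}\big]>0.$$

Fix $\lambda\in(0,1)$ with $g(\lambda)<g(1)$. Let $\mu_0=\mu^*$ be uniform on the first $n$ basis vectors, with mean $\bar e$, and let $\mu_1=\delta_{\lambda\bar e}$. Then $\mathcal D(\mu_1,\mu^*)=(1-\lambda)n^{-1/3}$.

Put $X_u=\|\bar y-u\bar e\|_{3/2}$, where $\bar y$ is the sample mean. Each of the first $n$ coordinates of $n\bar y$ is Binomial$(n,1/n)$, so $\mathbb EX_u^{3/2}=n^{-1/2}(g(u)+o(1))$. Bounded differences give $\operatorname{Var}X_u\le1/n$. Hence $n^{1/3}\mathbb EX_u\to g(u)^{2/3}$.

Under $\theta=1$ the discrepancy equals $X_\lambda$. Under $\theta=0$ its mean is at least $\mathbb EX_1$, by Jensen's inequality. Let $\varepsilon_0=(\mathbb EX_\lambda+\mathbb EX_1)/2$. Apply bounded differences in $(y,z)$, using $m\ge n$, and then Markov's inequality in $y$. With probability tending to one, $X_\lambda\le\varepsilon_0$ and the conditional probability of accepting $\theta=0$ at tolerance $\varepsilon_0$ is at most $e^{-cn^{1/3}}$.

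On this event, a tolerance $\varepsilon\ge\varepsilon_0$ always accepts $\theta=1$, which then has posterior mass at least $1/2$. A tolerance $\varepsilon<\varepsilon_0$ with acceptance probability at least $n^{-a}$ gives $\theta=0$ mass at most $n^ae^{-cn^{1/3}}\to0$. ∎

**Proof of Proposition 2.** Use the construction (17) with $k=8nN$ and $t=1$. By Lemma 1(b), $\mathfrak R_k\ge\mathfrak R_{nN}/8$.

If $S<6b\sqrt k$, then $\mathfrak R_k\le12b/\sqrt k\le12\psi_n(1)$. The claim then follows from the two-point case of Theorem 2.

Otherwise, let $w$ be uniform and put $X=\|\sum_iw_iv_i\|$. Since $\operatorname{Var}X\le kb^2$, Chebyshev's inequality gives $\mathbb P(X<S/2)\le1/9$. Consider the ordered model $(\mu_w,\mu_{-w})$, and choose the true member uniformly.

With probability at least $1-2nN/k=3/4$, no observed point shares its index with a simulated point. Given such indices, the joint law of all the samples is the same whichever member is true, because the signs of $w$ at the observed indices can be reversed. The procedure thus errs with probability at least $3/8$.

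With probability at least $3/8-1/9>1/4$, it errs and $\mathcal D(\mu_w,\mu_{-w})=X/k\ge\mathfrak R_k/4$. The same then holds for some fixed $w$ and some fixed true member. ∎

**Proof of Theorem 3.** We have $\mathcal D(\mu_{\theta^*},\mu^*)\le2b\alpha$. Repeat the proof of Theorem 1 with $r=2b\alpha+\bar r$, now calling a proposal good if $\mathcal D(\mu_\theta,\mu_{\theta^*})\le\bar r$ and $\mathcal D(\hat\mu_z,\mu_\theta)\le\xi$. With the stated probability, (14) holds, $\hat\varepsilon\le r+\xi+\eta$, and some pilot satisfies $\mathcal D(\nu_s,\mu_{\theta^*})\le\bar r+\xi$. This pilot also satisfies $\mathcal D(\nu_s,\mu^*)\le r+\xi$.

Outside a set of proposals of probability at most $2e^{-2k}$, we have $G(z)\le\eta$ and $\mathcal D(\mu_\theta,\mu_{\theta^*})\le\mathcal D(\hat\mu_z,\mu_{\theta^*})+\tau$. If such a proposal is accepted, (13) gives

$$\mathcal D(\mu_\theta,\mu_{\theta^*})\le\hat\varepsilon+\eta+(r+\xi)+(\bar r+\xi)+2\tau\le4b\alpha+3\bar r+C\omega.$$

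Dividing the exceptional probability by $p(\hat\varepsilon)\ge e^{-k}/2$ completes the proof. ∎
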